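\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cl}[1]{\overline{#1}}

\title{On drawing 3-sparse well-formed neural codes\\ with circles and ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural code records which place fields overlap, and one would like to draw the fields from the code. The theory of piercings does this with circles when the diagram can be built one small circle at a time. Here we determine exactly which well-formed codes can be drawn with circles when at most three neurons fire together, and more generally when such a diagram is extended by any sequence of 0-, 1- and 2-piercings. For these codes the only obstruction is a \emph{checkerboard}, a triangulated sphere of neurons whose triangles alternately do and do not fire together. It is detected by a binomial in a toric ideal, or in polynomial time by a linear program, and it rules out realizations by balls in every dimension. Nevertheless, every code in this class has a well-formed drawing by ellipses of arbitrarily small eccentricity. We also show that a simplicial complex is the code of a family of open discs if and only if it is planar and has no checkerboard.
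\end{abstract}

\section{Introduction}

Place cells, first described by O'Keefe and Dostrovsky \cite{OD}, are neurons that are active when an animal visits particular regions of its surroundings. These regions, the place fields, are roughly convex, and the list of sets of cells that are active together is a neural code \cite{CIVY}. A basic problem is to pass from the code back to a picture of the fields. The most readable pictures are well-formed Euler diagrams whose curves are circles.

Stapleton, Zhang, Howse and Rodgers \cite{SZHR} produce such pictures for diagrams that are built by successive piercings. Gross, Obatake and Youngs \cite{GOY} looked for algebraic signatures of the resulting inductively pierced codes. Hoch, Muthiah and Obatake \cite{HMO} gave sufficient conditions for a convex well-formed code to be 1- or 2-inductively pierced, using cubics in its toric ideal that record triple intersections. Lienkaemper \cite{L} realized all inductively pierced codes by balls, and Curry, Jeffs, Youngs and Zhao \cite{CJYZ} characterized these codes and found the least dimension of a well-formed realization by balls. Their characterization shows how special the class is, since the graph of crossing fields must be chordal. Four discs in a ring around a fifth already lie outside it. At the other extreme, some arrangements of curves cannot be redrawn with circles \cite{LO}, and deciding whether a given one can is complete for the existential theory of the reals \cite{FS}.

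In this paper we characterize drawability itself, for a class of codes that we call \emph{shallow}. It consists of the well-formed codes in which at most three neurons fire together, and all codes obtained from their diagrams by 0-, 1- and 2-piercings. It thus contains the diagrams of \cite{SZHR}, and it also contains every triangulated disc. Theorem~\ref{thm:main} shows that a shallow code can be drawn with circles exactly when it has no checkerboard, and that otherwise it has no realization by balls in any dimension. The theorem gives two equivalent algebraic conditions, and it shows that every shallow code can be drawn with nearly circular ellipses. For shallow codes, the convexity assumed in \cite{HMO} is therefore automatic. Along the way, Theorem~\ref{thm:discs} determines which simplicial complexes are codes of discs, with no assumption of well-formedness. Corollary~\ref{cor:unbounded} shows that no test on boundedly many neurons can replace the checkerboard condition.

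Our drawings come from the theorems of Andreev and Rivin on hyperbolic polyhedra. Double counting of angles is a familiar obstruction in that subject. For instance, Roeder, Hubbard and Dunbar \cite[Section~1]{RHD} use it to give a polyhedron for which Andreev's inequalities are inconsistent. Recursion into separating triangles is likewise a standard device for representing planar graphs. What we add is that the angle obstruction applies to codes of balls in every dimension, that it is the only obstruction for shallow codes, and that ellipses always avoid it.

Section~2 contains the definitions and the two results on polyhedra that we use. We prove our theorems in Section~3 and discuss their limits in Section~4.

\section{Background}

We identify a binary word with its support and write $[n]=\{1,\dots,n\}$.

\begin{defn}
A \emph{neural code} is a set $\C$ of subsets of $[n]$, called \emph{codewords}. We assume that $\emptyset\in\C$ and that each neuron belongs to a codeword. A family $\U=\{U_1,\dots,U_n\}$ of open subsets of $\R^d$, called \emph{fields}, \emph{realizes} the code
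\[
\C(\U)=\bigl\{\{i: x\in U_i\}: x\in\R^d\bigr\}.
\]
A code is \emph{$k$-sparse} if its codewords have size at most $k$. Its \emph{restriction} to $\Lambda\subseteq[n]$ is $\C|_\Lambda=\{\sigma\cap\Lambda:\sigma\in\C\}$. A code closed under taking subsets is a \emph{simplicial complex}, and such a complex is \emph{planar} if its geometric realization embeds in $\R^2$.
\end{defn}

By F\'ary's theorem, a planar complex can be embedded with straight edges. All our triangulations are simplicial, and their triangles are called faces.

\begin{defn}
A \emph{diagram} is a family of fields $U_i\subset\R^2$, each the interior of a piecewise smooth simple closed curve $\gamma_i$, such that two curves meet only in finitely many transversal crossings and no three curves share a point. The \emph{type} of a point $x$ is the pair $(\sigma,\lambda)$, where $\sigma=\{i:x\in U_i\}$ and $\lambda=\{i:x\in\gamma_i\}$. The points of type $(\sigma,\emptyset)$ form the \emph{zone} of $\sigma$. A diagram is \emph{well-formed} if each zone is connected, and a code is \emph{well-formed} if a well-formed diagram realizes it.
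\end{defn}

The zones around a point of type $(\sigma,\lambda)$ are those of the sets $\sigma\cup\tau$ with $\tau\subseteq\lambda$. In particular, every codeword has a nonempty zone. If a diagram has $X$ crossings and the union of its curves has $K$ components, then by Euler's formula the curves cut the plane into $X+K+1$ regions. Hence
\begin{equation}\label{eq:euler}
\U \text{ is well-formed}\quad\Longleftrightarrow\quad |\C(\U)|=X+K+1 .
\end{equation}

\begin{defn}
Let $k\in\{0,1,2\}$. A field $U_\ell$ of a diagram is a \emph{$k$-piercing} if exactly $k$ other curves meet $\cl{U_\ell}$, each in a single arc, and for $k=2$ the two arcs cross exactly once. Its \emph{type} is $(\sigma,\lambda)$, where $\lambda$ indexes these $k$ curves and $\sigma$ indexes the other fields containing $U_\ell$. A code is \emph{shallow} if it has a well-formed diagram that can be reduced to a diagram with 3-sparse code by deleting piercings one after another.
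\end{defn}

Thus every 3-sparse well-formed code is shallow. So is the code of every diagram built from the empty one by piercings, although its codewords may be arbitrarily large.

\begin{defn}
The \emph{crossing graph} $G(\C)$ has vertex set $[n]$, and $ij$ is an edge when $\C|_{\{i,j\}}$ contains all four subsets of $\{i,j\}$. A triangle of $G(\C)$ is \emph{full} if some codeword contains its three vertices, and \emph{hollow} otherwise. A \emph{checkerboard} in $\C$ is a set of triangles of $G(\C)$ that form a triangulated 2-sphere in which every edge lies in one full triangle and one hollow triangle.
\end{defn}

This is the graph that is chordal for inductively pierced codes \cite{CJYZ}. In a diagram, $ij$ is an edge exactly when $\gamma_i$ and $\gamma_j$ cross. For a simplicial complex, $G(\C)$ is the 1-skeleton, and the full triangles are those for which the toric ideal of the code contains one of the cubics studied in \cite{HMO}. Restricting a code passes to an induced subgraph and does not change which of its triangles are full.

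\begin{ex}\label{ex:nine}
Let $\C$ be the simplicial complex on nine neurons with facets
\[
123,\ 156,\ 246,\ 345,\quad 237,\ 247,\ 347,\quad 138,\ 158,\ 358,\quad 129,\ 169,\ 269 .
\]
The full triangles $123,156,246,345$ and the hollow triangles $456,234,135,126$ form an octahedron, which is a checkerboard. We will see that $\C$ has a well-formed diagram of ellipses but no realization by balls.
\end{ex}

The toric ideal of \cite{GOY,HMO} sends a codeword to the product of its neurons. We need the analogous ideal that sends a triangle to the product of its edges.

\begin{defn}
The \emph{triangle ideal} $I^{\triangle}_\C$ is the kernel of the map
\[
\mathbb{F}_2[p_t : t\text{ a triangle of }G(\C)]\longrightarrow \mathbb{F}_2[y_e : e\text{ an edge of }G(\C)],\qquad p_{ijk}\mapsto y_{ij}y_{ik}y_{jk}.
\]
A \emph{split binomial} is a nonzero binomial in $I^{\triangle}_\C$ in which one term involves only full triangles and the other only hollow triangles. A \emph{separating weight} is a real function on the edges of $G(\C)$ whose sum is positive on each full triangle and negative on each hollow triangle.
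\end{defn}

A checkerboard gives the split binomial $\prod_{\text{full}}p_t-\prod_{\text{hollow}}p_t$.

A convex polyhedron in hyperbolic space $\mathbb{H}^3$ is \emph{dual} to a triangulation $T$ of the sphere if its facets, edges and vertices correspond to the vertices, edges and faces of $T$. It is \emph{ideal} if all its vertices lie at infinity.

\begin{thm}[Andreev \cite{A,RHD}; Rivin \cite{R,HRS}]\label{thm:AR}
Let $T$ be a triangulation of the sphere.
\begin{enumerate}
\item Suppose that $T$ has at least five vertices. Let angles $\theta_e\in(0,\pi/2)$ on its edges have sum greater than $\pi$ on every face and less than $\pi$ on every 3-cycle that is not a face. Then some compact polyhedron dual to $T$ has dihedral angles $\theta_e$.
\item If every 3-cycle of $T$ is a face, then some ideal polyhedron dual to $T$ has all its dihedral angles equal to $\pi/3$.
\end{enumerate}
\end{thm}

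Part 1 is a case of \cite[Theorem~1.4]{RHD}, whose remaining inequalities hold automatically for acute angles. Part 2 is a case of \cite[Theorem~1]{HRS}, because the exterior angles $2\pi/3$ sum to $2\pi$ around a face of $T$ and to more than $2\pi$ around any other cycle.

\section{Main Results}

We begin with an obstruction that is valid for all codes. We then draw planar complexes, first with circles and then with ellipses. Finally we reduce shallow codes to planar complexes.

The open ball $B_i\subset\R^d$ with center $c_i$ and radius $r_i$ is the set where
\begin{equation}\label{eq:f}
f_i(x)=\frac{r_i^2-|x-c_i|^2}{2r_i}
\end{equation}
is positive. If $B_i$ and $B_j$ intersect and neither contains the other, their \emph{angle} $\theta_{ij}\in(0,\pi)$ is defined by $|c_i-c_j|^2=r_i^2+r_j^2+2r_ir_j\cos\theta_{ij}$. At a common boundary point, $\nabla f_i$ and $\nabla f_j$ are unit vectors making the angle $\pi-\theta_{ij}$. The next lemma has a classical counterpart for three hyperbolic planes with non-obtuse angles \cite[Lemma~3.2]{RHD}.

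\begin{lem}\label{lem:angle}
Let $B_1,B_2,B_3\subset\R^d$ be pairwise intersecting open balls, none contained in another. They have a common point if and only if $\theta_{12}+\theta_{13}+\theta_{23}>\pi$.
\end{lem}

\begin{proof}
The $f_i$ are concave. By the theorem of the alternative \cite[Theorem~21.1]{Rock}, they are all positive at some point if and only if $\max_x\sum\beta_if_i(x)>0$ for every nonzero $\beta\in\R_{\ge0}^3$. Completing the square gives
\[
\max_x\sum_i\beta_if_i(x)=\frac{Q_\theta(\beta)}{2\sum_i\beta_i/r_i},\qquad\text{where}\quad Q_\theta(\beta)=\sum_i\beta_i^2-2\sum_{i<j}\beta_i\beta_j\cos\theta_{ij}.
\]
Let $\theta'$ be the positive multiple of $\theta$ whose entries sum to $\pi$. The angles $\pi-\theta'_{ij}$ lie in $(0,\pi)$ and sum to $2\pi$, so they are the angles between three unit vectors $u_i$ that positively span the plane. Therefore $Q_{\theta'}(\beta)=|\sum\beta_iu_i|^2$ is nonnegative and vanishes at some positive $\beta$.

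Now $Q_\theta(\beta)$ increases with $\theta_{ij}$, strictly if $\beta_i\beta_j>0$, and it is positive if $\beta$ has just one nonzero entry. If the angle sum exceeds $\pi$, then $\theta>\theta'$, so $Q_\theta(\beta)>0$ for every nonzero $\beta\ge0$. Otherwise $\theta\le\theta'$, and $Q_\theta(\beta)\le0$ for some positive $\beta$.
\end{proof}

\begin{prop}\label{prop:obstruction}
A code has a separating weight if and only if it has no split binomial. A code realized by open balls in some $\R^d$ has a separating weight, and hence has no checkerboard.
\end{prop}

\begin{proof}
By Gordan's theorem, there is no separating weight exactly when some nonzero function $\mu$ on the triangles satisfies
\begin{equation}\label{eq:mu}
\mu\ge0\text{ on full triangles},\quad \mu\le0\text{ on hollow triangles},\quad \sum_{t\supset e}\mu(t)=0\text{ for all edges }e.
\end{equation}
Such a $\mu$ can be taken integral, and its positive and negative parts are then the exponents of a split binomial. Conversely, a split binomial gives such a $\mu$. For a realization by balls, Lemma~\ref{lem:angle} shows that $\theta_{ij}-\pi/3-\delta$ is a separating weight when $\delta>0$ is small.
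\end{proof}

For planar complexes, checkerboards account for every failure of this linear system.

\begin{lem}\label{lem:checker}
A planar simplicial complex with no checkerboard has a separating weight.
\end{lem}

\begin{proof}
Suppose not, and choose a nonzero solution $\mu$ of \eqref{eq:mu} with minimal support $S$. Embed the complex with straight edges. Any two triangles of its graph are nested or have disjoint interiors, and a full triangle encloses no other triangle.

Some member of $S$ encloses another. Otherwise an edge on the boundary of their union would lie in only one of them, contrary to \eqref{eq:mu}. Let $t_0$ be minimal among the members that enclose another, and let $S'$ consist of the other members that it encloses. Then $t_0$ is hollow, and the members of $S'$ have disjoint interiors.

Let $e$ be an edge of a member of $S'$ that is not a side of $t_0$. Every member of $S$ with side $e$ lies in $S'$. By \eqref{eq:mu} there are exactly two of them, one on each side of $e$, and they carry opposite values of $\mu$. It follows that $S'$ triangulates the interior of $t_0$ with alternating full and hollow triangles, and that $|\mu|$ has a constant value $\mu_0$ on $S'$.

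Suppose that $S'$ has $f$ full and $h$ hollow members, and that $k$ sides of $t_0$ belong to full members. Counting interior edges gives $3f-k=3h-(3-k)$, so $k$ is $0$ or $3$. If $k=3$, then $S'\cup\{t_0\}$ is a checkerboard. If $k=0$, set $\mu$ to zero on $S'$ and decrease $\mu(t_0)$ by $\mu_0$. This gives a nonzero solution of \eqref{eq:mu} with smaller support. Both cases are contradictions.
\end{proof}

Two more lemmas let us turn a separating weight into a drawing.

\begin{lem}\label{lem:complete}
Every planar complex $\Delta$ is an induced subcomplex of a triangulation $T$ of the sphere with at least five vertices, such that some face of $T$ has no vertex in $\Delta$ and every 3-cycle with a vertex outside $\Delta$ is a face.
\end{lem}

\begin{proof}
Draw $\Delta$ with straight edges inside a large triangle, and extend it to a triangulation of the sphere in which the outside of that triangle is a face. Subdivide each edge not in $\Delta$ by a new vertex. Then replace each face not in $\Delta$ by the cone from a new vertex over its subdivided boundary.

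Now $\Delta$ is an induced subcomplex, and the pieces of the outer face avoid it. Each subdivided boundary is an induced cycle, so a 3-cycle through a cone vertex is a face. Any other 3-cycle uses only unsubdivided edges, so it lies in the graph of $\Delta$.
\end{proof}

Given a family of fields, a \emph{witness} for $\sigma$ is a point that lies in the fields indexed by $\sigma$ and outside the closures of all the others.

\begin{lem}\label{lem:poly}
Let $P\subset\mathbb{H}^3$ be a compact or ideal polyhedron with acute dihedral angles, dual to a triangulation $T$. Let $D_i$ be the open disc at infinity cut off by the plane of the facet $F_i$, on the side away from $P$.
\begin{enumerate}
\item If $ij$ is not an edge of $T$, then $\cl{D_i}\cap\cl{D_j}=\emptyset$.
\item Every vertex and edge of $T$ has a witness. If $P$ is compact, so does every face.
\end{enumerate}
\end{lem}

\begin{proof}
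We use the hyperboloid model. Let $v_i$ be the outward unit normal of $F_i$, so that $D_i$ consists of the future null rays $\xi$ with $\langle\xi,v_i\rangle>0$. For adjacent facets, $\langle v_i,v_j\rangle=-\cos\theta_{ij}<0$.

Part 1 is a standard property of acute polyhedra, and we include a proof. The closures of $F_i$ and $F_j$ are disjoint, also at infinity, so there is a shortest segment from $F_i$ to $F_j$. Let $u$ be its unit tangent vector at its end $x\in F_i$. By minimality, $u=\alpha v_i+w$, where $\alpha\in\R$ and $w$ is a nonnegative combination of the normals of the other facets through $x$. These facets are adjacent to $F_i$, so $\langle v_i,w\rangle\le0$. The segment lies in $P$, so $\langle u,v_i\rangle\le0$ and $\langle u,w\rangle\le0$. From $1=\alpha\langle u,v_i\rangle+\langle u,w\rangle$ we get $\alpha<0$, and then
\[
0\ge\langle u,w\rangle=\alpha\langle v_i,w\rangle+|w|^2\ge|w|^2 .
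\]
Thus the segment is perpendicular to $F_i$, and likewise to $F_j$. The two outer half-spaces point away from each other along this common perpendicular. This proves part 1, and it shows that $\langle v_i,v_j\rangle<0$ for all $i\ne j$.

For part 2, let $y\in\mathbb{H}^3$ lie in the relative interior of $\bigcap_{i\in\sigma}F_i$. The $v_i$ with $i\in\sigma$ are independent vectors in the Euclidean tangent space at $y$. Let $u$ be the unit vector toward the point of their convex hull that is nearest to $0$, and put $\xi=y+u$. Then $\xi$ is null, and $\langle\xi,v_i\rangle=\langle u,v_i\rangle>0$ for $i\in\sigma$. For $j\notin\sigma$, both $\langle y,v_j\rangle$ and $\langle u,v_j\rangle$ are negative. So $\xi$ is a witness for $\sigma$.
\end{proof}

\begin{thm}\label{thm:discs}
A simplicial complex $\Delta$ is realized by open discs in the plane if and only if it is planar and has no checkerboard. In that case the discs can be chosen to form a diagram.
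\end{thm}

\begin{proof}
Suppose that discs with centers $c_i$ realize $\Delta$. There is no checkerboard, by Proposition~\ref{prop:obstruction}. As for the dual complexes of \cite{E}, we embed $\Delta$ by the simplexwise linear map $i\mapsto c_i$. Let $\sigma,\tau\in\Delta$ be disjoint, and let $x,y$ be points with these codewords. The function $c\mapsto|x-c|^2-|y-c|^2$ is affine. It is negative at the centers indexed by $\sigma$ and positive at those indexed by $\tau$, so these two sets of centers have disjoint convex hulls. If two points of the complex had the same image, subtracting their barycentric coordinates would give disjoint simplices whose images meet. Hence the map is an embedding.

Conversely, let $\Delta$ be planar with no checkerboard. By Lemma~\ref{lem:checker} it has a separating weight $w$, which we scale so that $|w_e|<\pi/36$ for all $e$. Take $T$ from Lemma~\ref{lem:complete} and put
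\[
\theta_e=\pi/3+w_e\quad(e\in\Delta),\qquad \theta_e=5\pi/12\quad(e\notin\Delta).
\]
These angles are acute. A face of $T$ either is a full triangle of $\Delta$ or has two edges outside $\Delta$, so its angle sum exceeds $\pi$. Every other 3-cycle is a hollow triangle of $\Delta$, so its sum is less than $\pi$. Theorem~\ref{thm:AR} gives a compact polyhedron with these angles.

Project stereographically from a witness for a vertex outside $\Delta$. The discs $D_i$ indexed by vertices of $\Delta$ become bounded discs, and adjacent ones have angle $\theta_{ij}$. By Lemma~\ref{lem:poly}, every simplex of $\Delta$ is a codeword of this family, and every codeword is a clique in the graph of $\Delta$. By Lemma~\ref{lem:angle}, all triangles in such a clique belong to $\Delta$. A planar complex does not contain the boundary of a tetrahedron, so the clique is a simplex of $\Delta$. Thus the code is $\Delta$.

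Any two of the circles are disjoint or cross transversally. If three shared a point, their inward normals there would make the obtuse angles $\pi-\theta_{ij}$ with each other. Three such angles in the plane sum to $2\pi$, so the $\theta_{ij}$ would sum to $\pi$, which we have excluded.
\end{proof}

To draw with ellipses, we start from a pattern in which the three circles of each triangle pass through one point. A small deformation into conics then makes each triangle full or hollow, as we choose.

Let $T$ be a triangulation of the sphere with a distinguished face $o$. Let $U_i$, $i\in o$, be three open half-planes whose union is the complement of a closed equilateral triangle. A \emph{filling} for $(T,o)$ is a family of open elliptical discs $U_i$, $i\notin o$, such that the whole family has the following properties.
\begin{enumerate}
\item[(F1)] Every nonempty simplex of $T$ other than $o$ has a witness.
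\item[(F2)] For every point $x$, the set $\{i:x\in\cl{U_i}\}$ is a simplex of $T$ other than $o$, possibly empty.
\item[(F3)] For every edge $ij$ not contained in $o$, the boundaries of $U_i$ and $U_j$ meet transversally in exactly two points.
\end{enumerate}
All choices of the three labeled half-planes are equivalent under similarities of the plane.

\begin{lem}\label{lem:filling}
For every $\varepsilon>0$, every pair $(T,o)$ has a filling by ellipses of eccentricity less than $\varepsilon$.
\end{lem}

\begin{proof}
We use induction on the number of vertices. Draw $T$ with outer face $o$. Among the 3-cycles other than $o$, those with maximal interiors are the inner faces of a triangulation $T'$, in which every 3-cycle is a face. Each inner face $t$ of $T'$ is either a face of $T$ or the outer face of a smaller triangulation $T_t$, formed by $t$ and everything inside it.

\emph{The initial pattern.} Take an ideal polyhedron dual to $T'$ with all angles $\pi/3$, and its discs $D_i$. The ideal vertex $z_t$ corresponding to a face $t$ lies on the three circles of $t$ and outside all the other closed discs. Send $z_o$ to infinity. The discs of $o$ become half-planes surrounding an equilateral triangle, and the others become bounded discs. Write $D_i=\{f_i>0\}$, where $f_i$ is as in \eqref{eq:f} for $i\notin o$, and is affine with unit gradient for $i\in o$. For an inner face $t$, the three gradients at $z_t$ are unit vectors at angles $2\pi/3$, so they sum to zero. Hence the strictly concave function $\sum_{i\in t}f_i$ has maximum $0$, attained only at $z_t$.

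\emph{The deformation.} We claim that there are polynomials $g_i$ of degree at most two, with $g_i=0$ for $i\in o$, such that for each inner face $t$ of $T'$,
\begin{equation}\label{eq:g}
\sum_{i\in t}g_i(z_t)=\begin{cases}+1&\text{if $t$ is a face of $T$,}\\-1&\text{otherwise.}\end{cases}
\end{equation}
It suffices to show that the left-hand sides are independent linear functionals of the $g_i$. Suppose that a nontrivial combination of them, with coefficients $\mu_t$, vanishes. Then $\sum_{t\ni i}\mu_tg(z_t)=0$ for each $i\notin o$ and each $g$ of degree at most two. These $z_t$ are distinct points of one circle. On at most five such points $g$ can take arbitrary values, since a pair of lines through four of them misses the fifth. So each $i\notin o$ lies either in no face with $\mu_t\ne0$ or in at least six.

The faces with $\mu_t\ne0$, together with $o$, therefore form a planar graph with at least four vertices, at most three of which have degree below six. Add edges to obtain a triangulation. All its degrees are at least three, so $\sum_i(6-\deg i)\le9$, whereas Euler's formula gives $12$. This proves the claim.

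For a vertex $i$ of $T'$ and small $s>0$, put $U_i=\{f_i+sg_i>0\}$. For $i\notin o$ this is an ellipse that tends to $D_i$ as $s\to0$, so its eccentricity tends to $0$. For $i\in t$ we have
\begin{equation}\label{eq:limit}
s^{-1}(f_i+sg_i)(z_t+sy)\ \longrightarrow\ h_{t,i}(y):=\nabla f_i(z_t)\cdot y+g_i(z_t),
\end{equation}
in $C^1$ on compact sets. If $t$ is not a face of $T$, the three functions $h_{t,i}$ sum to $-1$, so the half-planes $\{h_{t,i}>0\}$ surround an equilateral triangle. Take a filling for $(T_t,t)$ with these half-planes, by induction. Use the images of its ellipses under $y\mapsto z_t+sy$ as the fields of the vertices inside $t$, and call them \emph{small} ellipses. They keep their eccentricities and shrink to $z_t$.

\emph{Verification for small $s$.} Witnesses for the vertices and edges of $T'$ exist at $s=0$ by Lemma~\ref{lem:poly}. They differ from the points $z_t$, so they remain witnesses. If an inner face $t$ of $T'$ is a face of $T$, then the $h_{t,i}$ sum to $1$ and are all positive at some $y$, so $z_t+sy$ is a witness for $t$. Every remaining simplex other than $o$ has a witness $y$ in one of the smaller fillings, and $z_t+sy$ is then a witness by \eqref{eq:limit}. This proves (F1).

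A point of a closed small ellipse near $z_t$ lies only in closed fields indexed by $T_t$. For such points (F2) follows from (F2) for $(T_t,t)$, by \eqref{eq:limit} and compactness. For any other point $x$, the set $\sigma=\{i:x\in\cl{U_i}\}$ is a clique of $T'$ by Lemma~\ref{lem:poly}, and it does not contain $o$. If $|\sigma|\ge3$, then $\sigma$ contains an inner face $t$ of $T'$. So $x$ lies in a fixed bounded set and
\[
s\sum_{i\in t}g_i(x)\ \ge\ -\sum_{i\in t}f_i(x)\ \ge\ 0 .
\]
For small $s$ this forces $x$ to be close to $z_t$. Hence $\sigma=t$, and the sign in \eqref{eq:g} is positive, so $t$ is a face of $T$. This proves (F2).

Finally, (F3) holds for the initial pattern and for the smaller fillings, and it is stable under $C^1$-small perturbations.
\end{proof}

\begin{thm}\label{thm:ellipses}
For every $\varepsilon>0$, every planar simplicial complex is realized by a diagram of ellipses of eccentricity less than $\varepsilon$, any two of which cross at most twice.
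\end{thm}

\begin{proof}
Given the complex $\Delta$, take $T$ from Lemma~\ref{lem:complete} and a face $o$ with no vertex in $\Delta$. From a filling for $(T,o)$ keep the ellipses indexed by vertices of $\Delta$. They realize $\Delta$, because $\Delta$ is an induced subcomplex. Conditions (F1)--(F3) are stable under small translations of the ellipses, and generic translations remove all triple points.
\end{proof}

We now turn to diagrams with arbitrary curves. In the next three statements, $\U$ is a well-formed diagram with 3-sparse code, and $G$ is its crossing graph. Looking at the zones around a point, we see that
\begin{equation}\label{eq:depth}
\text{no point lies in four of the closed fields } \cl{U_i}.
\end{equation}

\begin{lem}\label{lem:two}
Any two curves of $\U$ cross at most twice.
\end{lem}

\begin{proof}
Suppose first that two crossings $p,q$ of $\gamma_a$ and $\gamma_b$ have the same type. The same four zones surround $p$ and $q$, so we can join $p$ to $q$ by an arc through each of them. These arcs cut the sphere into four sectors. The four branches of $\gamma_a\cup\gamma_b$ at $p$ enter different sectors and stay there until they reach $q$. So $p$ and $q$ are the only crossings of these curves.

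Now suppose that the crossings of $\gamma_a$ and $\gamma_b$ have distinct types. If there are $2k$ of them, with $k\ge1$, then $k$ arcs of $\gamma_b$ cut $U_a$ into $k+1$ pieces. Let $e$ be one of these arcs, including its ends. By \eqref{eq:depth}, the other closed fields meet $e$ in disjoint closed sets. If they covered $e$, then a single one would, and the ends of $e$ would have the same type. Hence $e$ has a point of type $(\{a\},\{b\})$. So each piece meets the zone of $\{a\}$ or the zone of $\{a,b\}$. Each of these zones is connected and so lies in one piece. Therefore $k=1$.
\end{proof}

For crossing curves $\gamma_b$ and $\gamma_c$, the set $\cl{U_b}\cap\cl{U_c}$ is thus a closed disc with two corners. We call it their \emph{lens}.

\begin{lem}\label{lem:bridge}
If the lens of $\gamma_b$ and $\gamma_c$ lies in a third field $U_a$, then $bc$ is a bridge of $G$, and all the fields on one of its two sides lie in $U_a$.
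\end{lem}

\begin{proof}
By \eqref{eq:depth}, the lens $L$ meets no further closed field, so both its corners have type $(\{a\},\{b,c\})$. Join them through the zone of $\{a\}$ and through the zone of $\{a,b,c\}$. This gives a simple closed curve $J\subset U_a$ that meets the curves of $\U$ only at the two corners. The arcs $\gamma_b\setminus L$ and $\gamma_c\setminus L$ lie on opposite sides of $J$, and we assign $b$ and $c$ to those sides. Every other curve misses $J$ and $L$, and we assign it to the side that contains it. Then $bc$ is the only edge of $G$ between the two sides. Since $U_a$ contains $L$ and the interior of $J$, it contains the curves assigned to the inner side, and hence their fields.
\end{proof}

\begin{prop}\label{prop:structure}
If some field of $\U$ contains another, then $\U$ has a 0- or 1-piercing. Otherwise $\C(\U)$ is a planar simplicial complex, and for each codeword $\{a,b,c\}$ exactly one crossing of $\gamma_a$ and $\gamma_b$ lies in $U_c$.
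\end{prop}

\begin{proof}
Suppose that $N=\{i\ne a:U_i\subset U_a\}$ is nonempty for some $a$. If a field indexed by $N$ contains another field, then the latter is a 0-piercing by \eqref{eq:depth}. If not, any member of $N$ with degree at most one in $G$ is a piercing, by Lemma~\ref{lem:two}. So assume that all members of $N$ have degree at least two. By Lemma~\ref{lem:bridge}, every edge that meets $N$ is a bridge with a side contained in $N$. Choose such an edge and side $S$ with $|S|$ least. The end of this edge in $S$ lies on a second edge. That edge is also a bridge, and its far side is a proper subset of $S$, a contradiction.

From now on, assume that no field contains another. Let $\{a,b,c\}$ be a codeword. By \eqref{eq:depth} its zone is $R=U_a\cap U_b\cap U_c$, and $\cl R$ meets no other closed field. The three curves cross pairwise and $R$ is connected, so $R$ is a curvilinear polygon with at least two sides.

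Suppose that two sides of $R$ lie on $\gamma_c$. Join an interior point of one to an interior point of the other, once through $R$ and once through the zone of $\{a,b\}$. The resulting closed curve misses the connected set $\gamma_a\cup\gamma_b$. Yet it separates the two ends of either side, which lie in that set. So $R$ has at most one side on each curve. If it had only two sides, then $\cl R$ would be a lens inside the third field, and Lemma~\ref{lem:bridge} would give nested fields. Hence $R$ is a triangle. The crossings of $\gamma_a$ and $\gamma_b$ in $U_c$ are corners of $R$, so there is exactly one.

The zones around the corners of $R$ show that all nonempty subsets of $\{a,b,c\}$ are codewords. If a codeword $\{a,b\}$ lies in no larger codeword, then the crossings of $\gamma_a$ and $\gamma_b$ have type $(\emptyset,\{a,b\})$, so $\{a\}$ and $\{b\}$ are codewords. Thus $\Delta=\C(\U)$ is a simplicial complex.

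It remains to embed $\Delta$. Fields in different components of $G$ have disjoint closures, so we may treat each component separately. We may also assume that the component has an edge. For $\sigma\neq\emptyset$ and $b\notin\sigma$ with $\sigma\cup\{b\}\in\Delta$, the points of type $(\sigma,\{b\})$ form a single arc. For $|\sigma|=2$ this arc is a side of a triangle $R$. For $\sigma=\{a\}$ it is what remains of $\gamma_b\cap U_a$ after we remove disjoint sides of such triangles, each of which contains exactly one end of $\gamma_b\cap\cl{U_a}$.

Consider the cell decomposition of the sphere that is dual to the plane graph formed by the curves. It has a vertex for each region, an edge for each arc, and a quadrilateral for each crossing. Keep the cells whose types $(\sigma,\lambda)$ have $\sigma\ne\emptyset$. We have shown that there is exactly one such cell for each disjoint pair $\sigma\neq\emptyset$, $\lambda$ with $\sigma\cup\lambda\in\Delta$. These cells therefore form the subdivision of $\Delta$ in which each edge is halved and each triangle is cut into three quadrilaterals. They miss the vertex of the unbounded region, so $\Delta$ is planar.
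\end{proof}

To put deleted piercings back, we must keep track of slightly more than the code. Say that two diagrams \emph{match} if the same types occur in both, and each type of crossing occurs equally often in both. Matching diagrams have the same code and the same values of $X$ and $K$. By \eqref{eq:euler}, if one of them is well-formed then so is the other.

\begin{lem}\label{lem:pierce}
Let $\U'$ be obtained from a diagram $\U$ by adding a piercing $U_\ell$ of type $(\sigma,\lambda)$. Then
\[
\C(\U')=\C(\U)\cup\{\sigma\cup\tau\cup\{\ell\}:\tau\subseteq\lambda\},
\]
and $\U'$ is well-formed if and only if $\U$ is. If $\V$ matches $\U$, then a round disc can be added to $\V$ so that the result matches $\U'$.
\end{lem}

\begin{proof}
The curves of $\U$ cut $U_\ell$ into $2^{|\lambda|}$ sectors, each of which continues outside $U_\ell$. This gives the formula for the code. The quantity $X+K$ also grows by $2^{|\lambda|}$, so the second claim follows from \eqref{eq:euler}.

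The type $(\sigma,\lambda)$ occurs in $\U$, and hence at some point of $\V$. A small disc around that point is a piercing of type $(\sigma,\lambda)$. In both diagrams the types that involve $\ell$, and the numbers of crossings of these types, depend only on $(\sigma,\lambda)$. If $|\lambda|=2$, each diagram loses one crossing of type $(\sigma,\lambda)$. No other old type or crossing is lost.
\end{proof}

\begin{thm}\label{thm:main}
Let $\C$ be a shallow code, for instance a 3-sparse well-formed code. For every $\varepsilon>0$, the code $\C$ has a well-formed diagram of ellipses of eccentricity less than $\varepsilon$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] $\C$ has a well-formed diagram of circles.
\item[(b)] $\C$ is realized by open balls in $\R^d$ for some $d$.
\item[(c)] The triangle ideal $I^{\triangle}_\C$ contains no split binomial.
\item[(d)] $\C$ has no checkerboard.
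\item[(e)] Some real polynomial of degree at most two is positive on $\C$ and negative on the rest of $\{0,1\}^n$.
\end{enumerate}
Given the list of codewords of a shallow code, these conditions can be tested in polynomial time.
\end{thm}

\begin{proof}
Take a well-formed diagram $\U$ of $\C$ as in the definition of a shallow code, and delete piercings until the code is 3-sparse. By Lemma~\ref{lem:pierce} the diagram stays well-formed. By Proposition~\ref{prop:structure} we can go on deleting piercings until no field contains another. Let $\U_0$ be the resulting diagram, on a set $\Lambda$ of neurons. Its code $\Delta$ is a planar complex, and Lemma~\ref{lem:pierce} gives
\[
\Delta=\C|_\Lambda=\{\sigma\in\C:\sigma\subseteq\Lambda\}.
\]

Let $\V_0$ be any diagram with code $\Delta$ whose curves cross pairwise at most twice. We claim that $\V_0$ matches $\U_0$. Both diagrams have two crossings for each edge of $\Delta$ and no others, so $\V_0$ is well-formed by \eqref{eq:euler}. It has no nested fields, because all singletons are codewords. So Proposition~\ref{prop:structure} applies to both diagrams. Of the two crossings of $\gamma_a$ and $\gamma_b$, one has type $(\{c\},\{a,b\})$ for each triangle $\{a,b,c\}\in\Delta$, and any remaining ones have type $(\emptyset,\{a,b\})$. The types of crossings determine the types of the arcs that end at them, and a curve $\gamma_a$ with no crossing has type $(\emptyset,\{a\})$. This proves the claim.

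By Lemma~\ref{lem:pierce}, we can now add round discs to $\V_0$ to obtain a diagram that matches $\U$. This is a well-formed diagram of $\C$. Taking $\V_0$ from Theorem~\ref{thm:ellipses} proves the first assertion. Taking $\V_0$ from Theorem~\ref{thm:discs} shows that (a) follows from the condition
\begin{center}
$(*)$\quad $\Delta$ has no checkerboard.
\end{center}
The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d)$\Rightarrow(*)$ are immediate, and (b)$\Rightarrow$(c) is Proposition~\ref{prop:obstruction}. So (a)--(d) and $(*)$ are equivalent.

Assume $(*)$, and take a separating weight $w$ for $\Delta$ with $\sum_e|w_e|<1$. The polynomial
\[
q(x)=3-\sum_{i\in\Lambda}x_i+\sum_{ij\in\Delta}w_{ij}x_ix_j-2\sum_{ij\notin\Delta}x_ix_j ,
\]
in which the last two sums run over pairs in $\Lambda$, is positive on $\Delta$ and negative on all other subsets of $\Lambda$. Each time we restore a piercing $U_\ell$ of type $(\sigma,\lambda)$, we subtract from $q$ a large multiple of
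\[
x_\ell\Bigl(\sum_{i\in\sigma}(1-x_i)+\sum_{j\notin\sigma\cup\lambda}x_j\Bigr),
\]
where $j$ runs over the neurons already present. By the formula in Lemma~\ref{lem:pierce}, this proves (e).

Conversely, suppose that $\Delta$ has a checkerboard. It has equally many full and hollow triangles through each edge, through each vertex, and in total. So a polynomial of degree at most two has the same sum over the full triangles as over the hollow ones. The former are codewords of $\C$ and the latter are not, so (e) fails.

Finally, (c) holds if and only if $\C$ has a separating weight. This is a linear feasibility problem with at most $\binom n2$ variables and $\binom n3$ inequalities, and it can be written down from the codewords.
\end{proof}

Condition (e) says that $\C$ is the set of firing patterns whose probability exceeds some threshold in a pairwise maximum entropy model, the kind of model fitted to neural data in \cite{SBSB}.

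The signatures in \cite{GOY,HMO} have degree two or three. We finish by showing that drawability with circles requires split binomials of unbounded degree.

\begin{cor}\label{cor:unbounded}
Every triangulated disc is a 3-sparse well-formed code. For each $m\ge2$ there is such a code on $4m+1$ neurons that has no realization by open balls, although each restriction to at most $2m+1$ neurons is realized by discs and every split binomial has degree at least $2m$.
\end{cor}

\begin{proof}
Let a triangulated disc have $n$ vertices, $e$ edges and $f$ triangles. The diagram from Theorem~\ref{thm:ellipses} has $X=2e$ and $K=1$. Since $n-e+f=1$, there are $1+n+e+f=2e+2$ codewords, so the diagram is well-formed by \eqref{eq:euler}.

Let $B$ be the bipyramid over a $2m$-gon, and color its $4m$ faces alternately black and white. Remove one white face, and replace each other white face by a cone over its boundary. This gives a triangulated disc on $4m+1$ vertices in which $B$ is a checkerboard. For $m=2$ it is the code of Example~\ref{ex:nine}.

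A solution $\mu$ of \eqref{eq:mu} vanishes on the three triangles at a cone vertex, since any two of its three values there sum to zero. The only other triangles are the faces of $B$, on which $\mu$ must alternate with constant absolute value. So every split binomial has degree at least $2m$, and $B$ is the only checkerboard. A restriction to at most $2m+1$ neurons omits a vertex of $B$, and Theorem~\ref{thm:discs} realizes it by discs.
\end{proof}

\section{Discussion}

For shallow codes, we have replaced the sufficient conditions coming from piercings by an exact criterion for drawing with circles. As in \cite{HMO}, the relevant information is which triples of crossing fields have a common point. What matters here is how the full and hollow triples fit together, and Corollary~\ref{cor:unbounded} shows that this cannot be read from boundedly many neurons.

The equivalence in Theorem~\ref{thm:main} does not extend to all 4-sparse well-formed codes. The code of all subsets of $[4]$ is well-formed, as the Venn diagram of four ellipses shows. It is realized by balls in $\R^3$ and satisfies (c), (d) and (e), but by Theorem~\ref{thm:discs} it has no realization by discs. The hardness result of \cite{FS} suggests that no simple criterion covers all well-formed diagrams. Shallow codes have planar crossing graphs, however, and one may ask whether a linear criterion exists for all well-formed diagrams with planar crossing graph whose curves cross pairwise at most twice.

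Our test assumes that the code is shallow, but it does not need a diagram as input. It decides whether a drawing with circles exists; we have not bounded the time or the precision needed to compute one. Since the constructions can produce fields of very different sizes, it would also be useful for applications to know which shallow codes can be drawn with fields of comparable size.

\end{document}
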